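# Newton-like methods under generalized conditions: a convergence criterion that is optimal within a factor of four for continuous majorants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton-like methods in Banach spaces under the generalized Chen–Yamamoto conditions of Argyros, allowing an additional subadditive modulus. The usual majorizing sequence is replaced by two coupled sequences, one for the steps and one for the distance from the starting point. The resulting semilocal theorem applies whenever the usual sequence does, and it can admit an initial residual that is larger by an arbitrarily large factor. For all continuous majorizing functions in this class we prove a converse: if our criterion fails for the residual bound $\eta$, then the method fails for some scalar equation with residual bound $4\eta$. When the criterion holds and the functions are continuous, our bound on the location of the solution is attained. In the noncritical case, our error bounds then have the exact worst-case linear rate.

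*MSC:* 65J15; 65H10; 47J25; 49M15

*Keywords:* Newton-like method; Banach space; Majorizing sequence; Semilocal convergence; Optimal criterion

## 1. Introduction

Let $X$, $Y$ be Banach spaces, and let $F$ be a Fréchet-differentiable operator from the closed ball $\bar U(x_0,R)\subseteq X$ into $Y$. We seek a solution $x^*$ of
$$F(x)=0. \tag{1}$$

In applications the derivative is often too expensive to evaluate or to invert, and an approximation $A(x)\in L(X,Y)$ takes its place. This leads to the Newton-like method
$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$
The semilocal problem is to decide, from bounds on $A$ and $F'-A$, how large $\eta\ge\|A(x_0)^{-1}F(x_0)\|$ may be.

Sufficient conditions were given by Rheinboldt [14], Dennis [7], Yamamoto [16], and Chen and Yamamoto [6]. Argyros [1] generalized the conditions of [6] by using three independent majorizing functions. Later refinements include [2] and the restricted domains of [3]. For Newton's method, the condition $(\ell_0+\ell)\eta\le1$ of [1] was weakened by Argyros and Hilout [4,5], and purely centered conditions were treated in [8,12]. The standard argument bounds $\|x_n-x_0\|$ by the sum of the preceding step lengths. This is wasteful when the iterates oscillate.

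Here we estimate that distance separately, and we determine how much room for improvement remains.

* Theorem 3 is the new semilocal theorem. It contains the convergence theorem of [1] and its error bounds (Theorem 4). Its gain over every sequence of the usual form can be arbitrarily large (Example 2).
* For Newton's method with $\ell_0<\ell$, it strictly weakens the Argyros–Hilout condition (Theorem 5).
* For all continuous majorizing functions in the class, three explicit inequalities determine the largest permissible $\eta$ within a factor of four (Theorem 6). No convexity, Lipschitz or Hölder form is assumed. In particular, the thresholds for the real line and for arbitrary Banach spaces differ by at most this factor.
* For continuous functions, and under our criterion, the location bound is exact. So is the linear rate, provided it is less than one (Theorem 7).

We do not determine the threshold exactly, and we do not claim that the factor four is best possible.

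## 2. Semilocal analysis of Newton-like methods

The *data* consist of numbers $R>0$, $b\ge0$, $c\in[0,1)$ and nondecreasing functions $w,w_0,w_1,v$ on $[0,\infty)$ that vanish at $0$. As in [1], we require $r\mapsto w(r+s)-w_1(r)$ to be nondecreasing for every $s\ge0$. We also require $v$ to be subadditive. Put
$$a(r)=b+w_0(r),\qquad \lambda(r,s)=w(r+s)-w_1(r)+v(s)+c .$$
Then $\lambda$ is nondecreasing in each variable.

Let $\eta>0$. A *problem* is a triple $(F,A,x_0)$ such that $A_0=A(x_0)$ has a bounded inverse and, for all $x,y\in\bar U(x_0,R)$,
$$\|A_0^{-1}(A(x)-A_0)\|\le a(\|x-x_0\|), \tag{3}$$
$$\|A_0^{-1}(F'(y)-A(x))\|\le\lambda(\|x-x_0\|,\|y-x\|), \tag{4}$$
$$\|A_0^{-1}F(x_0)\|\le\eta. \tag{5}$$
For $v=0$ these are conditions (3′), (4′) and (6) of [1]. The term $v$ also covers, for example, Newton's method with a Hölder continuous derivative.

We say that (2) *succeeds* if its iterates are well defined, remain in $\bar U(x_0,R)$ and converge to a solution of (1).

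For comparison we recall the convergence part of [1, Theorem 3], in the form that its proof gives. The hypotheses (14)–(16) of that paper serve to make the sequence below well defined and bounded.

**Theorem 1** (Argyros). *Assume (3)–(5) with $v=0$, and define*
$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac1{1-a(t_{n+1})}\int_0^{t_{n+1}-t_n}\lambda(t_n,s)\,ds. \tag{6}$$
*If $a(t_n)<1$ and $t_n\le R$ for all $n\ge1$, then (2) succeeds. With $t^*=\lim t_n$, we have $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ and $\|x_n-x^*\|\le t^*-t_n$.*

Conditions (3) and (4) sharpen each other. To express this, put
$$\mu(r)=w(r)-w_1(r)+c,\qquad e(r,s)=|w_1(r)-w_1(s)|+v(|r-s|).$$
The function $\mu$ is nonnegative and nondecreasing. The function $e$ is a pseudometric, and it does not decrease when the interval between $r$ and $s$ is enlarged. Moreover,
$$\mu(\max\{r,s\})+e(r,s)=\lambda(\min\{r,s\},|r-s|)\le\lambda(r,|r-s|). \tag{7}$$
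Define
$$\beta(r)=\min\Big\{e(0,r),\ \inf_{0\le s\le r}[a(s)+e(s,r)]\Big\},\qquad \omega=\beta+\mu,$$
$$\alpha(0)=0,\qquad \alpha(r)=\min\Big\{a(r),\ \inf_{0\le s\le r}[\omega(s)+\lambda(r,r-s)]\Big\}\quad(r>0),$$
$$\Lambda(r,s)=\min\{\lambda(r,s),\ \alpha(r)+\omega(r+s)\},\qquad Q(r,d)=\alpha(r)+\int_0^1\Lambda(r,td)\,dt,$$
$$W(r)=\int_0^r\omega(s)\,ds,\qquad \varphi(r)=\eta+W(r).$$

**Lemma 1.** *The functions $\beta,\omega,\alpha,\Lambda,Q$ are nonnegative and nondecreasing in each variable, and*
$$|\beta(r)-\beta(s)|\le e(r,s),\qquad \beta\le\alpha\le\omega+\mu\le2\omega, \tag{8}$$
$$\Lambda(0,s)=\omega(s),\qquad\Lambda(r,0)=\mu(r),\qquad\Lambda(r,s)\ge\omega(r+s)-\alpha(r). \tag{9}$$
*Every problem satisfies*
$$\begin{gathered}\|A_0^{-1}F'(y)-I\|\le\omega(\|y-x_0\|),\qquad\|A_0^{-1}A(x)-I\|\le\alpha(\|x-x_0\|),\\ \|A_0^{-1}(F'(y)-A(x))\|\le\Lambda(\|x-x_0\|,\|y-x\|).\end{gathered} \tag{10}$$

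**Proof.** Let $r<r'$. No term in the definition of $\beta(r)$ decreases when $r$ is replaced by $r'$. The new terms, with $s\in(r,r']$, are at least $a(r)\ge\beta(r)$. Hence $\beta(r)\le\beta(r')$. The triangle inequality gives $\beta(r')\le\beta(r)+e(r,r')$.

For $s'\le r'$ and $s=\min\{s',r\}$ we have $\omega(s)+\lambda(r,r-s)\le\omega(s')+\lambda(r',r'-s')$. Thus $\alpha$ is nondecreasing, and so are $\Lambda$ and $Q$.

By (7), $\omega(s)+\lambda(r,r-s)\ge\beta(s)+e(s,r)\ge\beta(r)$. Together with $\beta\le a$, this gives $\beta\le\alpha$. The choice $s=r$ gives $\alpha\le\omega+\mu$. Next,
$$\omega(r+s)-\alpha(r)\le\mu(r+s)+\beta(r+s)-\beta(r)\le\lambda(r,s).$$
This inequality and $\mu\le\omega$ yield (9).

For the first bound in (10), apply (4) with $x=x_0$. Then apply (3) and (4) with $x$ on the segment $[x_0,y]$, at distance $s$ from $x_0$. For the second bound, use (3), and also combine the first bound with (4) for $y\in[x_0,x]$. The third bound follows from the first two and (4). □

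Our majorizing sequences are given by $r_0=0$, $d_0=\eta$ and
$$r_{n+1}=\varphi(r_n)+\alpha(r_n)d_n,\qquad d_{n+1}=\frac1{1-\alpha(r_{n+1})}\int_0^{d_n}\Lambda(r_n,s)\,ds. \tag{11}$$
In particular, $r_1=\eta$ and $d_1=W(\eta)/(1-\alpha(\eta))$. We call $\eta$ *admissible* if
$$r_n\le R\ \text{ and }\ \alpha(r_n)<1\quad(n\ge0),\qquad\sum_{n\ge0}d_n<\infty.$$
We first study these sequences.

**Theorem 2.** (a) *If $\alpha(r_k)<1$ for $k\le n$, then $r_{n+1}\le r_n+d_n$.*

(b) *If $\eta$ is admissible, then $\varphi$ has a least fixed point $\tau\in(0,R]$, and $r_n\to\tau$.*

(c) *Suppose that there are $\rho\in(0,R]$ and $d\ge0$ with*
$$W(\eta)\le(1-\alpha(\eta))d,\qquad\varphi(\rho)+\alpha(\rho)d\le\rho,\qquad Q(\rho,d)<1. \tag{12}$$
*Then $\eta$ is admissible. For $n\ge1$ we have $r_n\le\rho$ and $d_n\le q^{n-1}d$, where $q=(Q(\rho,d)-\alpha(\rho))/(1-\alpha(\rho))<1$.*

**Proof.** Put $f_n=(1-\alpha(r_n))d_n$.

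(a) The assertion is equivalent to $\varphi(r_n)-r_n\le f_n$, which is an equality for $n=0$. If it holds for $n$, then (9) gives
$$f_{n+1}\ge\varphi(r_n+d_n)-\varphi(r_n)-\alpha(r_n)d_n=\varphi(r_n+d_n)-r_{n+1}\ge\varphi(r_{n+1})-r_{n+1}.$$

(b) By (a), the sequence $r_n+\sum_{k\ge n}d_k$ is nonincreasing. Its limit $r^*$ is also the limit of $r_n$, and $\varphi(r^*)=r^*$ by (11). So $\tau$ exists and $\tau\le r^*\le R$.

Suppose that $\tau<r^*$. The mean of $\omega$ on $[\tau,r^*]$ is $1$, so $\omega(s_0)\ge1$ for some $s_0<r^*$. For large $n$ we have $r_n\ge s_0$, and then $f_{n+1}\ge f_n$ by (9). Since $f_n\to0$, there is a last index $n$ with $d_n>0$. For this index, $r_n+d_n\ge r^*>s_0$. Hence $\Lambda(r_n,s)\ge1-\alpha(r_n)>0$ for $s$ near $d_n$. This gives $d_{n+1}>0$, a contradiction.

(c) By (12), $r_1\le\rho$, $\alpha(\rho)<1$ and $d_1\le d$. If $r_n\le\rho$ and $d_n\le d$, then monotonicity gives $r_{n+1}\le\rho$ and $d_{n+1}\le qd_n$. □

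We can now prove the main semilocal theorem.

**Theorem 3.** *Assume (3)–(5), and let $\eta$ be admissible, as it is under (12). Then (2) succeeds, its limit satisfies $\|x^*-x_0\|\le\tau$, and for all $n\ge0$*
$$\|x_n-x_0\|\le r_n,\qquad\|x_{n+1}-x_n\|\le d_n,\qquad\|x_n-x^*\|\le\sum_{k\ge n}d_k. \tag{13}$$
*The solution is unique in $\bar U(x_0,\tau)$, and in every ball $\bar U(x_0,R_0)$ with $R_0\le R$ and $\varphi(R_0)<R_0$.*

**Proof.** After a translation and multiplication by $A_0^{-1}$, we may assume that $x_0=0$ and $A_0=I$. Put $T(x)=x-F(x)$. By (5), (10) and the mean value inequality,
$$\|T'(x)\|\le\omega(\|x\|),\qquad\|T(x)\|\le\varphi(\|x\|). \tag{14}$$

We show by induction that $\|x_n\|\le r_n$ and $\|F(x_n)\|\le f_n=(1-\alpha(r_n))d_n$. This is clear for $n=0$. Assume it for $n$. By (10) and the Banach lemma, $A(x_n)$ is invertible, and $s_n=x_{n+1}-x_n$ satisfies $\|s_n\|\le d_n$. Since $A(x_n)s_n=-F(x_n)$,
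$$x_{n+1}=T(x_n)+(I-A(x_n))s_n. \tag{15}$$
Therefore $\|x_{n+1}\|\le\varphi(r_n)+\alpha(r_n)d_n=r_{n+1}\le R$. The mean value inequality on $[x_n,x_{n+1}]$ and (10) give
$$\|F(x_{n+1})\|=\|F(x_{n+1})-F(x_n)-A(x_n)s_n\|\le\int_0^{d_n}\Lambda(r_n,s)\,ds=f_{n+1}.$$
This completes the induction.

Since $\sum d_n<\infty$, the iterates converge to a point $x^*$, and (13) holds. We have $F(x^*)=0$ because $f_n\to0$, and $\|x^*\|\le\tau$ by Theorem 2(b).

If $\varphi(R_0)<R_0$, then $\varphi(r)<r$ on $(\tau,R_0]$ by convexity. Every zero $y$ of $F$ satisfies $\|y\|\le\varphi(\|y\|)$ by (14). It is therefore enough to consider zeros with $\|y\|\le\tau$.

Put $z_k=T^k(0)$ and $\tau_k=\varphi^k(0)$. Then $\|z_k\|\le\tau_k$ and $\tau_k\uparrow\tau$. The inequality $\|y-z_k\|\le\tau-\tau_k$ holds for $k=0$, and it implies
$$\|y-z_{k+1}\|=\|T(y)-T(z_k)\|\le\int_{\tau_k}^{\tau}\omega(s)\,ds=\tau-\tau_{k+1}.$$
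Thus $y=\lim z_k$, which proves uniqueness. □

**Remark 1.** Estimate (14) and the uniqueness argument belong to Kantorovich's theory of the modified Newton method [13, Chapter XVIII]; see also [9]. A centered estimate of the first step appears in [4]. For Newton's method, the second entry of $\Lambda$ is the remainder estimate of the centered theory [8,12]. Ferreira and Svaiter [11] use a pair of scalar sequences, of a different kind, for inexact Newton steps. The decisive step here is to carry (14) over to method (2) through identity (15).

The next two theorems compare Theorem 3 with earlier results.

**Theorem 4.** *Define $t_n$ by (6), with $a,\lambda$ replaced by any nondecreasing functions $\tilde\alpha\ge\alpha$ and $\tilde\Lambda\ge\Lambda$. Suppose that $\tilde\alpha(t_n)<1$ and $t_n\le R$ for $n\ge1$. Then $\eta$ is admissible, and*
$$r_n\le t_n,\qquad d_n\le t_{n+1}-t_n,\qquad\sum_{k\ge n}d_k\le t^*-t_n,\qquad\tau\le t^*.$$
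*In particular, Theorem 3 contains Theorem 1.*

**Proof.** The first two inequalities hold for $n=0$. If they hold up to $n$, then $r_{n+1}\le r_n+d_n\le t_{n+1}$ by Theorem 2(a). Hence $\alpha(r_{n+1})\le\tilde\alpha(t_{n+1})<1$, and (11) gives $d_{n+1}\le t_{n+2}-t_{n+1}$. Summation and Theorem 2(b) give the rest. □

Now let $A=F'$, with affine invariant center-Lipschitz and Lipschitz constants $0<\ell_0\le\ell$. The data are
$$w(r)=w_1(r)=\ell r,\qquad w_0(r)=\ell_0r,\qquad v=0,\qquad b=c=0. \tag{16}$$
Write $\kappa=\ell/\ell_0$ and $h=\ell_0\eta$. The condition of [1] is $(1+\kappa)h\le1$, and that of [4,5] is
$$h\le\frac4{4+\sqrt\kappa+\sqrt{\kappa+8}}. \tag{17}$$

**Theorem 5.** *Consider the data (16) with $h<1$. Let $\theta\in(0,1)$ solve $\kappa\theta=2(1-\theta)^2$, and put $\sigma=h^2/(2(1-h))$ and $z=1-h-\sigma$. Suppose that*
$$z>0,\qquad\kappa\sigma^2\le\theta z\,\big(2z+(\kappa-1)\sigma^2\big). \tag{18}$$
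*Then $r_n<1/\ell_0$ for all $n$, and $\eta$ is admissible provided $R\ge\sup r_n$. Condition (17) implies (18). For every $\kappa>1$, condition (18) is strictly weaker.*

**Proof.** By scaling, assume $\ell_0=1$. Then $\alpha(r)=\omega(r)=r$ and $\Lambda(r,s)\le\kappa s$. Also $d_1=\sigma$, $r_2=1-z$ and $\varphi(r_2)=r_2+\sigma^2/2$.

Put $E=\kappa\sigma^2/(2z)$ and $V=z+(\kappa-1)\sigma^2/2$. By (18), $d_2\le E\le\theta V$. Furthermore,
$$1-r_3\ge z-\sigma^2/2-(1-z)E=V-E\ge(1-\theta)V.$$
This is the case $n=2$ of
$$d_n\le\theta(1-\theta)^{n-2}V,\qquad1-r_{n+1}\ge(1-\theta)^{n-1}V.$$
The induction step follows from $d_{n+1}\le\kappa d_n^2/(2(1-r_{n+1}))$, the equation for $\theta$, and $r_{n+2}\le r_{n+1}+d_{n+1}$. This proves the first assertion.

Now delete the term $(\kappa-1)\sigma^2$ from (18). Since $\sqrt{2\theta/\kappa}=\theta/(1-\theta)$, the resulting condition is equivalent to $\sigma\le\theta(1-h)$, that is, to
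$$\frac h{1-h}\le\sqrt{2\theta}=\frac4{\sqrt\kappa+\sqrt{\kappa+8}}.$$
This is (17). For $\kappa>1$ the deleted term is positive, so by continuity (18) persists beyond the endpoint of (17). □

**Example 1.** Let $\kappa=12.25$, so that $\theta=1/8$. Condition (17) reads $h\le1/3$. For $h=0.336$, the two sides of the second inequality in (18) are $0.0885\ldots$ and $0.0896\ldots$, so Theorem 5 applies. The gain here is small. Example 2 shows that it can be arbitrarily large for other data.

## 3. Optimality of the semilocal analysis

Throughout this section $w,w_0,w_1,v$ are continuous. Then $\beta$ and $\omega$ are continuous, and $\alpha$ is continuous on $(0,\infty)$. A problem is *scalar* if $X=Y=\mathbb R$, $x_0=0$ and $F$ is continuously differentiable.

Call a pair $(G,B)$ of real functions on $[0,\infty)$ *feasible* if $G$ is continuous, $B(0)=0$, $|B|\le a$, and
$$|G(y)-B(x)|\le\lambda(x,|y-x|)\quad(x,y\ge0). \tag{19}$$
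Let $u:\mathbb R\to[0,\infty)$ be $1$-Lipschitz with $u(0)=0$. Since $a$ and $\lambda$ are nondecreasing, a feasible pair defines a scalar problem by
$$F(x)=x-\eta-\int_0^xG(u(y))\,dy,\qquad A(x)=1-B(u(x)). \tag{20}$$
Unless stated otherwise, we take $u(y)=\max\{y,0\}$.

**Lemma 2.** *The pair $(\omega,\beta)$ is feasible. It remains feasible if, for some $\xi>0$, it is replaced on $[\xi,\infty)$ by a pair $(G,B)$, with $G$ continuous, that satisfies there*
$$\begin{gathered}G(\xi)=\omega(\xi),\qquad G\le\omega,\qquad|G-B|\le\mu,\\ B(\xi)\ge\beta(\xi),\qquad|B|\le\alpha,\qquad|B(x)-B(y)|\le e(x,y).\end{gathered} \tag{21}$$

**Proof.** Only (19) needs checking. For the pair $(\omega,\beta)$ we have $|G(y)-B(x)|\le\mu(y)+e(x,y)$, and (7) applies. The same argument works for the modified pair when $x,y<\xi$ or $x,y\ge\xi$.

If $x<\xi\le y$, then $G(y)-\beta(x)\le\omega(y)-\beta(x)\le\lambda(x,y-x)$. In the other direction,
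$$\beta(x)-G(y)\le B(\xi)-B(y)+\mu(y)\le e(x,y)+\mu(y).$$

If $y<\xi\le x$, then $B(x)-\omega(y)\le\alpha(x)-\omega(y)\le\lambda(x,x-y)$ by the definition of $\alpha$. In the other direction,
$$\omega(y)-B(x)\le\mu(y)+B(\xi)-B(x)\le\mu(y)+e(x,y).$$
In both cases (7) finishes the proof. □

Suppose that (2) succeeds for every scalar problem with a given $\eta$. We call the problem defined by $(\omega,\beta)$ the *basic problem*. Its function $F$ is negative on $(-\infty,0]$ and equals $-g$ on $[0,\infty)$, where $g(y)=\varphi(y)-y$. Hence $\varphi$ has a least fixed point $\tau\le R$.

For $0\le y<\tau$ we have $0<g(y)\le(1-\omega(y))(\tau-y)$, and so $\beta(y)\le\omega(y)<1$. The iterates of the basic problem are
$$y_0=0,\qquad y_1=\eta,\qquad y_{n+1}=y_n+\frac{g(y_n)}{1-\beta(y_n)}. \tag{22}$$
They stay in $[0,\tau]$, increase strictly while they are below $\tau$, and tend to $\tau$.

We now try to trap the method at one of these points. Two-cycles are a familiar way to prove that a local convergence radius is optimal [10,15]. Here the cycle must also be reached from $x_0$.

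**Lemma 3.** *Suppose that (2) succeeds for every scalar problem with the given $\eta$. Let $n\ge1$ and $\xi=y_n<\tau$.*

(a) *We have $\alpha(\xi)<1$, and $D_n=g(\xi)/(1-\alpha(\xi))$ satisfies $Q(\xi,D_n/2)\le1$.*

(b) *We have $\alpha(\xi)+\mu(\xi)<1$. If $\mu(\xi)>0$, there is a scalar problem whose errors $|x_k-x^*|$ are nonzero and eventually have the constant ratio $\mu(\xi)/(1-\alpha(\xi))$.*

**Proof.** Put $m=\omega(\xi)<1$. None of the modifications below changes $F$ on $[0,\xi]$ or $A$ on $[0,\xi)$. The method therefore still reaches $x_n=\xi$.

(a) Let $\gamma=\min\{\alpha(\xi),(1+m)/2\}$ and $D=g(\xi)/(1-\gamma)$. Then $\beta(\xi)\le\gamma\le\alpha(\xi)$, so $|m-\gamma|\le\mu(\xi)$ by (8). The pairs satisfying (21) with $B(\xi)=\gamma$ form a convex set $\mathcal C$. It contains the constant pair $(m,\gamma)$.

For no pair in $\mathcal C$ can $G$ have mean $2\gamma-1$ on $[\xi,\xi+D/2]$. Indeed, suppose that it does, and use (20) with
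$$u(y)=\begin{cases}\max\{y,0\},&y\le\xi+D/2,\\ \max\{2\xi+D-y,\ \xi\},&y\ge\xi+D/2.\end{cases}$$
Then
$$A(\xi)=A(\xi+D)=1-\gamma,\qquad F(\xi)=-(1-\gamma)D,\qquad F(\xi+D)=(1-\gamma)D.$$
So the method either leaves the ball or alternates between $\xi$ and $\xi+D$, contrary to the hypothesis.

Applied to the constant pair, this shows that $\gamma\ne(1+m)/2$. Hence $\gamma=\alpha(\xi)<1$, $D=D_n$ and $m>2\gamma-1$. By convexity of $\mathcal C$, the mean of $G$ exceeds $2\gamma-1$ for every pair in $\mathcal C$.

For $y\ge\xi$ and $\delta>0$, put
$$\psi_\delta(y)=(m-\gamma+\mu(\xi))\max\{0,\,1-(y-\xi)/\delta\},$$
$$B(y)=\max\{\gamma-e(\xi,y),\,-\beta(y)\},\qquad G=B-\mu+\psi_\delta.$$
We have $0\le\psi_\delta\le2\mu(\xi)$, $-\beta\le B\le\gamma=B(\xi)$, and $G\le m=G(\xi)$. Also, $B$ is the maximum of two functions that are $1$-Lipschitz for $e$. Hence $(G,B)\in\mathcal C$.

By (7), $(B-\mu)(\xi+s)=\gamma-\Lambda(\xi,s)$. As $\delta\to0$, the mean of $G$ therefore tends to $2\gamma-Q(\xi,D/2)$. It follows that $Q(\xi,D/2)\le1$.

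(b) By (a), we may assume $\mu(\xi)>0$. Put $q=\mu(\xi)/(1-\gamma)$. Since $Q(\xi,0)\le1$, we have $0<q\le1$.

Take the pair $B=\gamma$, $G=\gamma-\mu(\xi)+\psi_\delta$ in $\mathcal C$, with $u(y)=\max\{y,0\}$. On $[\xi,\infty)$, the iteration map $\Phi(x)=x-F(x)/(1-\gamma)$ satisfies
$$\Phi(\xi)=\xi+D,\qquad|\Phi'|\le q,\qquad\Phi'=-q\ \text{ on }[\xi+\delta,\infty).$$
Since $F'\ge1-m>0$ on $[\xi,\infty)$, the function $F$ has exactly one zero $x^*$ there. This zero tends to $\xi+D/(1+q)$ as $\delta\to0$. Fix $\delta$ so small that $\xi+\delta<x^*<\xi+D-\delta$.

Then $\Phi$ maps $[\xi,2x^*-\xi]$ into itself. Since $\Phi\ge\xi+D-\delta$ on $[\xi,\xi+\delta]$, we have $\Phi(x)=x^*$ only for $x=x^*$. So the iterates never equal $x^*$. By hypothesis they converge to it, and hence their errors eventually have ratio exactly $q$. This forces $q<1$. □

Fix the data. Let $\eta_{\mathrm B}$ be the supremum of the $\eta$ for which (2) succeeds for every problem, in all Banach spaces. Define $\eta_{\mathbb R}$ in the same way for scalar problems. Let $\eta_0$ be the supremum of the $\eta$ for which (12) can be satisfied. An empty supremum is $0$.

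**Theorem 6.** *Let the data be continuous. If (2) succeeds for every scalar problem with residual bound $4\eta$, then (12) can be satisfied for $\eta$. Consequently,*
$$\eta_0\le\eta_{\mathrm B}\le\eta_{\mathbb R}\le4\eta_0. \tag{23}$$

**Proof.** Put $H(r)=r-W(r)$. We use (22) and Lemma 3 with $4\eta$ in place of $\eta$. Thus $y_1=4\eta$, $g=4\eta-H$, $y_n\le R$ and $H(y_n)\to4\eta$. Lemma 3 applies whenever $n\ge1$ and $g(y_n)>0$.

If $W(4\eta)=0$, then $\omega$, $\mu$ and $\alpha$ vanish on $[0,4\eta]$, and (12) holds with $\rho=\eta$, $d=0$. So assume $g(y_1)=W(4\eta)>0$. Then $\alpha(\eta)\le\alpha(y_1)<1$, and we set
$$d=W(\eta)/(1-\alpha(\eta)).$$
Convexity of $W$ gives $D_1\ge4d$. Also $d\le\eta$, since otherwise (9) would give
$$Q(y_1,D_1/2)\ge Q(\eta,\eta)\ge\alpha(\eta)+W(\eta)/\eta>1.$$

Since $\alpha(y_n)\le2\omega(y_n)\le2$, there is a least $N\ge1$ such that
$$H(y_N)\ge(1+\alpha(y_N))\eta.$$
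With $\rho=y_N$, the first two inequalities in (12) hold. We claim that
$$g(y_N)>0,\qquad D_N>2d. \tag{24}$$

For $N=1$, this follows from $D_1>0$ and $D_1\ge4d$. Let $N\ge2$, and write $y=y_{N-1}$ and $m=\omega(y)$. By minimality of $N$,
$$H(y)<(1+\alpha(y))\eta\le3\eta.$$
So Lemma 3 applies at $y$. It gives $\alpha(y)<1$, whence $H(y)<2\eta\le y/2$. Therefore $my\ge W(y)>y/2$, and $1/2<m<1$.

Put $D=D_{N-1}$. From $\Lambda(y,s)\ge\omega(s)$, Lemma 3(a) and $y\ge4\eta$, we obtain
$$W(D/2)\le\int_0^{D/2}\Lambda(y,s)\,ds\le(1-\alpha(y))\frac D2=\frac{g(y)}2\le\frac{W(y)}2.$$
Hence $D/2<y$, and
$$W(y)/2\le W(y)-W(D/2)\le m(y-D/2).$$
Equivalently, $m(D-y)\le my-W(y)$. The right side is nonnegative and $0<1-m<m$, so also $(1-m)(D-y)\le my-W(y)$. This says that $(1-m)D\le H(y)$.

Since $\beta\le\alpha$, we have $y_N-y\le D$. Thus
$$H(y_N)\le H(y)+(1-m)D\le2H(y)<2(1+\alpha(y))\eta.$$
It follows that $g(y_N)>2(1-\alpha(y))\eta>0$. Lemma 3 now applies at $y_N$, and $\alpha(y_N)\ge\alpha(y)$ gives $D_N>2\eta\ge2d$. This proves (24).

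By Lemma 3, $Q(\rho,0)<1$ and $Q(\rho,D_N/2)\le1$. Suppose that $Q(\rho,d)\ge1$. Then $d>0$, and the continuous nondecreasing function $\Lambda(\rho,\cdot)$ has the same mean on $[0,d]$ as on the longer interval $[0,D_N/2]$. It is therefore constant there, which gives $Q(\rho,0)=1$, a contradiction. So the third inequality in (12) holds.

We have proved the last inequality in (23). The first is Theorem 3, and the second follows from the definitions. □

The location bound and the linear rate lose no factor at all.

**Theorem 7.** *Let the data be continuous and let $\eta$ be admissible. Then the bound $\|x^*-x_0\|\le\tau$ is attained by a scalar problem. If also $\alpha(\tau)+\mu(\tau)<1$, then*
$$\sup\ \limsup_{n\to\infty}\|x_n-x^*\|^{1/n}=\limsup_{n\to\infty}\Big(\sum_{k\ge n}d_k\Big)^{1/n}=q^*:=\frac{\mu(\tau)}{1-\alpha(\tau)}.$$
*The supremum may be taken over all problems or over scalar problems only.*

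**Proof.** By Theorem 3, the method succeeds for every problem. The basic problem has limit $\tau$.

Since $r_n\to\tau$ and $d_n\to0$, (9) and (11) give $d_{n+1}\le(q^*+o(1))d_n$. As $q^*<1$, the middle expression is at most $q^*$. By (13), the left expression is at most the middle one.

It remains to bound the left expression from below when $\mu(\tau)>0$. By (22),
$$g(y_{n+1})=\int_{y_n}^{y_{n+1}}(\omega(s)-\beta(y_n))\,ds\ge\int_{y_n}^{y_{n+1}}\mu(s)\,ds.$$
This rules out $y_n<y_{n+1}=\tau$, so $y_n<\tau$ for all $n$. For large $n$, Lemma 3(b) provides scalar problems with rates $\mu(y_n)/(1-\alpha(y_n))$. These rates tend to $q^*$. □

**Remark 2.** Condition (12) implies $\alpha(\tau)+\mu(\tau)\le Q(\rho,0)<1$, so all of Theorem 7 applies under (12). That condition is a convenient special case of admissibility. The comparisons in Theorems 4 and 5 concern admissibility itself.

Our last example shows that Theorem 6 has no analogue, with any constant, for sequences of the form (6).

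**Example 2.** Let $w=w_1=v=0$, $b=0$, $R=1$ and $w_0(r)=r^p$, where $0<p\le1$. Let $1/3<c<1$ and $\varepsilon=1-c$. Then
$$\beta=0,\qquad\omega=\mu=\Lambda=c,\qquad\alpha(r)=\min\{r^p,2c\},\qquad\tau=\eta/\varepsilon.$$
Condition (12) holds with $d=\eta$ and $\rho=(1+\varepsilon)\eta/\varepsilon$ whenever $\rho^p<\varepsilon$. Conversely, if the method succeeds for all scalar problems, then Lemma 3(b) and $\varepsilon<2c$ give $y_n^p<\varepsilon$ for all $n$. Hence
$$\frac{\varepsilon^{1+1/p}}{1+\varepsilon}\le\eta_0\le\eta_{\mathrm B}\le\varepsilon^{1+1/p}. \tag{25}$$

Now suppose that some sequence satisfies the hypotheses of Theorem 4. By monotonicity, so does the sequence with $\tilde\alpha=\alpha$ and $\tilde\Lambda=\Lambda$. Its increments $\Delta_n=t_{n+1}-t_n$ satisfy
$$(1-\alpha(t_{n+1}))\Delta_{n+1}=c\Delta_n.$$
Convergence forces $\alpha(t^*)\le\varepsilon$. Thus $\alpha(t)=t^p$ on $[0,t^*]$, and $\Delta_n\le\eta$. Summing the recurrence gives
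$$\eta=\sum_{n\ge0}(\varepsilon-t_n^p)\Delta_n\le\int_0^{t^*}(\varepsilon-t^p)\,dt+\eta\sum_{n\ge0}(t_{n+1}^p-t_n^p)\le\frac{p\,\varepsilon^{1+1/p}}{p+1}+\varepsilon\eta.$$
Every criterion based on such a sequence therefore requires
$$\eta\le\frac p{c(p+1)}\,\varepsilon^{1+1/p}.$$
The lower bound in (25) is $c(p+1)/((2-c)p)$ times this quantity. For fixed $c$, the factor tends to infinity as $p\to0$.

For instance, take $p=1/2$ and $c=0.9$. Theorem 1 requires $\eta<3.71\times10^{-4}$. Theorem 3 applies to every $\eta\le9.09\times10^{-4}$, and no theorem under (3)–(5) can allow $\eta>10^{-3}$.
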